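# Short proofs of the non-convex and gradient-dominated complexity bounds for non-monotone line search algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Grapiglia and Sachs (Comput Optim Appl 68:555–577, 2017) showed that an Armijo line search relaxed by a summable sequence finds an $\epsilon$-critical point in $\mathcal O(\epsilon^{-2})$ iterations. Their result assumes gradient-related directions and an objective that is bounded below and has a Lipschitz gradient. We give a shorter proof with the same constant. For their subclass of averaged rules, we show that one linear inequality yields both this bound and the $\mathcal O(\log(\epsilon^{-1}))$ bound for objectives that are gradient dominated of degree 2. The argument needs no case distinction and no upper bound on the step sizes, and it improves the rate. Their $\mathcal O(\epsilon^{-1})$ bound for convex objectives and scaled gradient directions is false as stated. We give a counterexample and prove a bound of that order for bounded step sizes.

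**Keywords** Unconstrained optimization · Non-monotone line search · Worst-case complexity · Linear convergence

## 1 Introduction

Non-monotone line searches accept some steps that increase the objective. The rule of Grippo et al. [9] compares a trial value with the largest of several recent values, and its complexity was studied by Cartis, Sampaio and Toint [4]. The rule of Zhang and Hager [15] uses a weighted average instead. Sachs and Sachs [14] write such rules in the common form

$$f(x_k+td_k)\le f(x_k)+\rho t\langle\nabla f(x_k),d_k\rangle+\nu_k,\qquad \nu_k\ge0. \tag{1}$$

The main theorem of Grapiglia and Sachs [7, Theorem 1] is an explicit $\mathcal O(\epsilon^{-2})$ bound for (1), under assumptions A1–A4 below. Two refinements accompany it. One is an $\mathcal O(\epsilon^{-1})$ bound for convex objectives [7, Theorem 2]. The other is an $\mathcal O(\log(\epsilon^{-1}))$ bound for averaged rules and gradient-dominated objectives [7, Theorem 6].

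The proof of the first bound rests on a two-case induction for the step sizes, which the later papers [1,8] reuse. The proof of the logarithmic bound is the longest in [7] and follows Zhang and Hager [15]. It caps the step sizes, compares consecutive gradients, and then treats large and small gradients separately. Asymptotic rates for averaged rules in the broader Kurdyka–Łojasiewicz setting are obtained in [10,13]. The argument closest to ours is that of Galli, Rauhut and Schmidt [6, Theorem 3], who contract a linear combination of the function gap and the reference-value gap. Their setting is stochastic, and they require bounded steps and a sufficiently small averaging parameter.

We revisit the three bounds without using any result of [7].

- **Non-convex objectives.** We prove [7, Theorem 1] with its exact constant. Following a single trial step through the whole run removes the two-case induction. This device is familiar from monotone backtracking [2,11]. The original proof was already short and rests on the same facts, so the gain here is modest.
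- **Averaged rules.** This is the main simplification. One inequality with a free weight gives the non-convex part of [7, Theorem 4] for one weight, and [7, Theorem 6] for another. The summation of $\{\nu_k\}$, the step cap, the gradient comparison and the case distinction all disappear.
- **Convex objectives.** We show that [7, Theorem 2] is false as stated. We prove an $\mathcal O(\epsilon^{-1})$ bound under the additional hypothesis that the steps are capped.

Section 2 fixes the notation. Section 3 treats the general algorithm and Sect. 4 the averaged rules. Section 5 contains the counterexample, on which no other result depends, and Sect. 6 concludes.

## 2 Preliminaries

Let $X$ be a real Hilbert space and let $f:X\to\mathbb R$ be the Fréchet differentiable function to be minimized. For iterates $x_k$ and relaxation terms $\nu_k$, we write

$$g_k=\nabla f(x_k),\qquad D_k=f(x_k)+\nu_k-f(x_{k+1}). \tag{2}$$

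Thus $D_k$ is the decrease measured from the reference value $f(x_k)+\nu_k$. A run stops if $g_k=0$, and all statements refer to the iterates actually generated.

**Definition 1** (see [12]) We call $f$ *gradient dominated of degree 2*, with constant $\gamma>0$, if it has a global minimizer $x^*$ and

$$f(x)-f(x^*)\le\gamma\|\nabla f(x)\|^2\quad\text{for all }x\in X.$$

Strongly convex functions have this property.

## 3 Complexity analysis: general case

We write the method in terms of one running trial step $t$.

> **Algorithm 1.**
>
> **Step 0** Choose $x_0\in X$, $\beta,\rho\in(0,1)$, $\alpha_0>0$, $\alpha_{max}\in[\alpha_0,+\infty]$ and $\nu_0\ge0$. Set $t:=\alpha_0$ and $k:=0$.
>
> **Step 1** Choose $d_k$ with $\langle g_k,d_k\rangle<0$.
>
> **Step 2** While (1) fails, set $t:=\beta t$.
>
> **Step 3** Set $t_k=t$ and $x_{k+1}=x_k+t_kd_k$, and choose $\nu_{k+1}\ge0$. Set $t:=\min\{\alpha_{max},t/\beta\}$ and $k:=k+1$, and return to Step 1.

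For $\alpha_{max}=+\infty$ this is exactly Algorithm 1 of [7], with $t_k=\alpha_k\beta^{l_k}$ in the notation used there. A finite $\alpha_{max}$ gives the capped variant [7, (22)]. The assumptions are those of [7]:

**A1** $\nabla f$ is Lipschitz continuous with constant $L>0$.

**A2** There are $c_1,c_2>0$ such that $\langle g_k,d_k\rangle\le-c_1\|g_k\|^2$ and $\|d_k\|\le c_2\|g_k\|$ for all $k$.

**A3** $f\ge f_{low}$ on $X$, for some $f_{low}\in\mathbb R$.

**A4** $\sum_k\nu_k<+\infty$.

Put

$$\bar\alpha=\min\left\{\alpha_0,\frac{2(1-\rho)c_1}{Lc_2^2}\right\},\qquad \kappa=\rho\beta c_1\bar\alpha .$$

The number $\kappa$ is the constant $\kappa_c$ of [7, (9)].

**Lemma 1** *Under A1 and A2, Step 2 always terminates, and for all $k$,*

$$t_k\ge\beta\bar\alpha\qquad\text{and}\qquad D_k\ge\kappa\|g_k\|^2. \tag{3}$$

*Proof* For $0<t\le\bar\alpha$, A1 and A2 give

$$
\begin{aligned}
f(x_k+td_k)-f(x_k)-\rho t\langle g_k,d_k\rangle
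&=(1-\rho)t\langle g_k,d_k\rangle+\int_0^t\langle\nabla f(x_k+sd_k)-g_k,d_k\rangle\,ds\\
&\le t\left(\tfrac12Lc_2^2t-(1-\rho)c_1\right)\|g_k\|^2\le0 .
\end{aligned}
$$

So Step 2 multiplies $t$ by $\beta$ only while $t>\bar\alpha$. No other step lowers $t$, which starts at $\alpha_0\ge\bar\alpha$. Hence $t\ge\beta\bar\alpha$ throughout the run, and (1) gives $D_k\ge\rho c_1t_k\|g_k\|^2\ge\kappa\|g_k\|^2$. □

One summation now gives the main theorem of [7].

**Theorem 1** *Assume A1–A4 and let $\Delta=f(x_0)-f_{low}+\sum_k\nu_k$. For every $\epsilon>0$, Algorithm 1 reaches $\|g_k\|\le\epsilon$ within $\lceil\Delta\kappa^{-1}\epsilon^{-2}\rceil$ iterations.*

*Proof* By (2), for every $N$,

$$\sum_{k<N}D_k=f(x_0)-f(x_N)+\sum_{k<N}\nu_k\le\Delta. \tag{4}$$

If $\|g_k\|>\epsilon$ for all $k<N$, then (3) and (4) give $N\kappa\epsilon^2\le\Delta$. □

*Remark 1* The running step also counts function evaluations. Suppose that the first $N$ iterations test $M$ trial points, so that $M-N$ are rejected. After Step 3 we have $\bar\alpha\le t\le\alpha_0\beta^{M-2N}$, where the first inequality comes from (3). Therefore

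$$M\le2N+\frac{\log(\bar\alpha/\alpha_0)}{\log\beta},$$

which is [7, Theorem 3].

For convex objectives, the directions are restricted as in [7]:

**A2'** $d_k=-\lambda_kg_k$, where $0<\lambda_{min}\le\lambda_k\le\lambda_{max}<+\infty$.

Then A2 holds with $c_1=\lambda_{min}$ and $c_2=\lambda_{max}$. Unlike [7, Theorem 2], the next result requires a finite cap. Its proof is the standard quasi-Fejér estimate [3]; see [5] for related bounds for a projected method.

**Theorem 2** *Assume A1, A2', A4 and $\alpha_{max}<+\infty$. Let $f$ be convex with a minimizer $x^*$, and define $\Delta$ with $f_{low}=f(x^*)$. For every $\epsilon>0$, Algorithm 1 reaches $f(x_k)-f(x^*)\le\epsilon$ within*

$$\left\lceil\frac{\|x_0-x^*\|^2+\rho^{-1}\alpha_{max}\lambda_{max}\Delta}{2\beta\bar\alpha\lambda_{min}}\,\epsilon^{-1}\right\rceil$$

*iterations.*

*Proof* Put $h_k=t_k\lambda_k$. By (1) we have $h_k\|g_k\|^2\le D_k/\rho$, so convexity gives

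$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2h_k\big(f(x_k)-f(x^*)\big)+h_kD_k/\rho .$$

Summing, and using (4) and $\beta\bar\alpha\lambda_{min}\le h_k\le\alpha_{max}\lambda_{max}$, we obtain

$$2\beta\bar\alpha\lambda_{min}\sum_{k<N}\big(f(x_k)-f(x^*)\big)\le\|x_0-x^*\|^2+\rho^{-1}\alpha_{max}\lambda_{max}\Delta .$$

If every term of the sum exceeds $\epsilon$, the stated bound on $N$ follows. □

## 4 Complexity analysis: particular case

We now tie each relaxation term to the preceding decrease.

> **Algorithm 2.** Fix $\delta\in(0,1]$ and run Algorithm 1 with
>
> $$\nu_0=0,\qquad 0\le\nu_{k+1}\le(1-\delta)D_k. \tag{5}$$

*Remark 2* Since $D_k\ge0$, rule (5) with $\delta=\delta_{min}$ covers Algorithms 2 and 3 of [7]. In particular, it covers the Zhang–Hager averages

$$C_0=f(x_0),\quad Q_0=1,\quad Q_{k+1}=\eta_kQ_k+1,\quad C_{k+1}=\frac{\eta_kQ_kC_k+f(x_{k+1})}{Q_{k+1}},$$

with $0\le\eta_k\le\eta_{max}<1$. Indeed, $\nu_k=C_k-f(x_k)$ satisfies $\nu_{k+1}=(1-1/Q_{k+1})D_k$. As $Q_{k+1}\le1/(1-\eta_{max})$, we may take $\delta=1-\eta_{max}$.

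**Theorem 3** *Assume A1 and A2, and let $\{x_k\}$ be generated by Algorithm 2, where $\alpha_{max}=+\infty$ is allowed.*

*(a) Under A3, for every $\epsilon>0$ the algorithm reaches $\|g_k\|\le\epsilon$ within $\lceil(f(x_0)-f_{low})(\delta\kappa)^{-1}\epsilon^{-2}\rceil$ iterations.*

*(b) If $f$ is gradient dominated of degree 2 with constant $\gamma$, then for all $k$,*

$$f(x_k)-f(x^*)+\nu_k\le\theta^k\big(f(x_0)-f(x^*)\big),\qquad\theta=1-\frac{\delta\kappa}{\kappa+\gamma}. \tag{6}$$

*Hence, for $0<\epsilon<f(x_0)-f(x^*)$, the algorithm reaches $f(x_k)-f(x^*)\le\epsilon$ within*

$$\left\lceil\frac{\log\big((f(x_0)-f(x^*))/\epsilon\big)}{|\log\theta|}\right\rceil$$

*iterations.*

*Proof* Let $e_k=f(x_k)-f_{low}\ge0$, taking $f_{low}=f(x^*)$ in (b). By (2), $e_{k+1}=e_k+\nu_k-D_k$. Multiplying by a weight $w$ and adding (5) gives

$$we_{k+1}+\nu_{k+1}\le w(e_k+\nu_k)-(w-1+\delta)D_k. \tag{7}$$

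(a) Take $w=1$ and sum. This gives $\sum_{k<N}D_k\le e_0/\delta$. By (3), if $\|g_k\|>\epsilon$ for all $k<N$, then $N\kappa\epsilon^2\le e_0/\delta$.

(b) Take $w=\theta\in(0,1)$, for which $\theta-1+\delta=(1-\theta)\gamma/\kappa$. By (3) and gradient domination, $\gamma D_k/\kappa\ge e_k$. Since $2\theta-1\le\theta^2$, inequality (7) gives

$$\theta e_{k+1}+\nu_{k+1}\le(2\theta-1)e_k+\theta\nu_k\le\theta(\theta e_k+\nu_k).$$

With $\nu_0=0$ we obtain $\theta(e_k+\nu_k)\le\theta e_k+\nu_k\le\theta^{k+1}e_0$, which is (6). The count follows by solving $\theta^ke_0\le\epsilon$. □

*Remark 3* The rate in [7, Theorem 6] is

$$\tilde\theta=1-\frac{\delta\kappa}{\kappa+\gamma(1+L\beta\alpha_{max}c_2)^2}>\theta,$$

so (6) implies the estimate of that theorem for every value of $\alpha_{max}$. In particular, if $\epsilon<e^{-1}$, every index with $e_k>\epsilon$ satisfies

$$k<\frac{|\log e_0|+1}{|\log\tilde\theta|}\,\log(\epsilon^{-1}),$$

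which is the count derived there.

The saving comes from the weight. In [7, Theorem 5] the unweighted sum $e_k+\nu_k$ is contracted at every step, and this is done by controlling $g_{k+1}$. For $\theta e_k+\nu_k$, information at $x_k$ is enough, so we neither need nor reprove that auxiliary theorem.

*Remark 4* The proof of Theorem 2 uses A4 only through (4). By the proof of (a), Theorem 2 therefore holds for Algorithm 2 with a finite cap and $\Delta=(f(x_0)-f(x^*))/\delta$.

## 5 A counterexample in the convex case

In [7, Theorem 2], an $\mathcal O(\epsilon^{-1})$ bound is asserted with $\alpha_{max}=+\infty$. Just before (16), its proof replaces the coefficient of $\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2$ by an upper bound, although this difference may be negative. In the following example, a few long steps carry the iterate far from the minimizer. It then returns along the classical zigzag of steepest descent.

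**Proposition 1** *Fix $X=\mathbb R^2$, $x_0=(1,1)$, $\alpha_0=1$, $\alpha_{max}=+\infty$, $\beta=1/4$, $\rho=1/2$ and $\delta=1/3$. For arbitrarily small $\epsilon>0$ there are a convex quadratic $f$, with $L=1$, $x^*=0$, $f(x^*)=0$ and $f(x_0)\le1$, and a run of Algorithm 2, with $d_k=-\lambda_kg_k$, $\lambda_k\in[1/2,2]$ and $\sum_k\nu_k\le1/4$, such that*

$$f(x_k)>\epsilon\quad\text{for all }k\le\tfrac1{378}\,\epsilon^{-1}\log(\epsilon^{-1}).$$

*Proof* For an integer $p\ge7$, put

$$n=3p^2,\quad m=n+p,\quad\mu=2\cdot4^{-n},\quad U=2^{(p+1)^2},\quad f(u,v)=\tfrac12(\mu u^2+v^2).$$

Since $n\ge2p^2+5p+7$, we have $\mu U^2\le2^{-m-4}$. With $\eta\in[0,1/2]$ to be chosen, prescribe

| | $t_k$ | $\lambda_k$ | $\nu_k$ |
|---|---|---|---|
| $k=0$ | $1$ | $1-\eta$ | $0$ |
| $1\le k\le m$ | $4^k$ | $1$ | $2^{-k-2}$ |
| $k>m$ | $1$ | $2/(1+\mu)$ | $0$ |

Writing $x_k=(u_k,v_k)$ and $h_k=t_k\lambda_k$, we have $u_{k+1}=(1-\mu h_k)u_k$ and $v_{k+1}=(1-h_k)v_k$.

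*The trajectory.* Since $\sum_{k<n}\mu h_k<2/3$, we have $1/3<u_k\le1$ for $k\le n$. For $0\le i\le p$, step $n+i$ multiplies $|u|$ by $2\cdot4^i-1\in[4^i,2\cdot4^i]$. Hence

$$1/3<|u_k|\le U\quad(k\le m+1),\qquad|u_{m+1}|>2^{p^2}/3. \tag{8}$$

Also $v_1=\eta$, and $|v_k|$ is non-decreasing for $1\le k\le m+1$. The quantity $|v_{m+1}|-\mu|u_{m+1}|$ is continuous in $\eta$, negative at $\eta=0$ and positive at $\eta=1/2$. Choose $\eta$ so that it vanishes. Then $|v_k|\le\mu U$ for $1\le k\le m+1$, and so

$$f(x_k)\le\mu U^2\le2^{-m-4}\qquad(1\le k\le m+1). \tag{9}$$

Every later step multiplies both $|u|$ and $|v|$ by $(1-\mu)/(1+\mu)$. Thus $|v_k|=\mu|u_k|>0$ for all $k>m$.

*The line search selects these steps.* With $h=t\lambda_k$, test (1) reads

$$\psi_k(h):=\frac{h^2}2(\mu^3u_k^2+v_k^2)-\frac h2(\mu^2u_k^2+v_k^2)\le\nu_k .$$

For $k\le m$, the prescribed $t_k$ is the first trial step. It passes at $k=0$ because $h_0\le1$. For $1\le k\le m$ it passes because, by (9),

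$$\psi_k(h_k)\le f(x_{k+1}-x_k)\le2f(x_{k+1})+2f(x_k)\le\nu_k .$$

For $k>m$ we have $\psi_k(h)=\frac12h\mu^2u_k^2\big((1+\mu)h-2\big)$, so the test holds exactly when $t\le1$. Backtracking through the powers of 4 therefore stops at $t=1$.

*Rule (5) holds.* By (1), $D_0\ge\frac12h_0\|g_0\|^2\ge\frac14$, so $\nu_1\le\frac23D_0$. For $1\le k<m$, (9) gives $D_k\ge\nu_k-f(x_{k+1})\ge\frac34\nu_k$, so $\nu_{k+1}=\frac12\nu_k\le\frac23D_k$. For $k\ge m$ we have $\nu_{k+1}=0$.

*The count.* Let $\epsilon=\mu/18$, so that $f(x_k)>\epsilon$ whenever $|u_k|>1/3$. Since $(1-\mu)/(1+\mu)\ge e^{-3\mu}$, (8) shows that $|u_k|>1/3$ for all

$$k\le\frac{p^2\log2}{3\mu}=\frac{p^2\log2}{54\,\epsilon}.$$

Finally, $\epsilon^{-1}=9\cdot2^{6p^2}\le2^{7p^2}$, so $p^2\log2\ge\frac17\log(\epsilon^{-1})$. □

For these data, [7, Theorem 2] would allow at most $\lceil74\,\epsilon^{-1}\rceil$ iterations, which Proposition 1 contradicts for small $\epsilon$. The run belongs to Algorithm 2. It therefore also refutes the convex assertion of [7, Theorem 4], understood as a worst-case bound for fixed algorithmic parameters and fixed bounds on $L$, $\|x_0-x^*\|$ and $f(x_0)-f(x^*)$.

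## 6 Conclusion

Under A1 and A2, the line search enters the non-convex and gradient-dominated bounds of [7] only through the estimate $D_k\ge\kappa\|g_k\|^2$. When $f$ is bounded below and $\{\nu_k\}$ is summable, summing this estimate gives the $\mathcal O(\epsilon^{-2})$ bound with its original constant. For averaged rules, two choices of the weight in (7) give that bound and, under gradient domination of degree 2, an improved linear rate without a step cap. For convex objectives and scaled gradient directions, the worst-case order $\mathcal O(\epsilon^{-1})$ holds with capped steps and fails in general without the cap.
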